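# Assigning the Consensus Subspace by Topology Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite catalogue of positive semi-definite $d\times d$ weights, and let the number of agents and the connected undirected topology be free. We ask which subspaces can then be the maximal subspace on which the agents reach consensus. We give a necessary and sufficient condition for arbitrary real weights. It has a linear part and an arithmetic part, and the proof constructs a network. For rational weights the condition is decidable for any given rational subspace. By contrast, no algorithm decides whether an integer catalogue, with $d$ part of the input, produces some subspace of dimension $d-2$. Three weights produce at most 22 subspaces, and this is sharp, while four suitable weights in $\mathbb R^3$ produce infinitely many. For $d\ge3$, one catalogue of $d(d+1)/2$ rank-one weights produces every rational subspace of dimension at most $d-2$.

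**Index Terms.** Matrix-weighted networks, subspace consensus, topology design, integer lattices, decidability.

## I. Introduction

In scalar-weighted consensus, every connected undirected topology leads to full agreement [1]. With positive semi-definite matrix weights, which arise for example in bearing-based formation control [2], the outcome depends on how the null spaces of the weights are arranged in the graph [3], [4]. Pan, Chen, Gong and Shao [5] introduced *subspace consensus* to describe this situation: the agents agree on their components in a subspace $\mathbb V$ and may differ in $\mathbb V^\perp$.

This literature analyzes a given network. The tests in [3], [6] add null spaces along paths and intersect over paths. The limiting constraint network of [5] iterates these operations. It identifies the maximal consensus subspace when all null spaces are spanned by subsets of one basis, in which case at most $2^d$ subspaces can occur.

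We study the inverse problem. If the weights are free, it is trivial: put the projection onto $\mathbb V$ on every edge. However, a weight often represents a sensor or a coupling device, and only finitely many types are available. What can the agents be made to agree on, and on nothing more, by wiring alone?

We know of no earlier treatment of this question. Synthesis theorems for spring networks [7] allow freely chosen elements and prescribe the behavior of terminals only. Here the elements are fixed, and every added agent must itself reach agreement. Fixed finite sets of edge constraints also appear for generalized splines [8], where the main result is finite generation over graphs of a fixed cycle rank.

*Contribution Statement:* For finite connected undirected networks of unrestricted size, we characterize the subspaces that a real catalogue can assign (Theorem 1). For rational data, the characterization becomes a linear test together with the termination of an iteration on integer lattices, and both are decidable (Theorem 2). Infinitely many subspaces first become possible with four weights and in dimension three (Theorem 3). For each $d\ge 3$, one catalogue assigns all rational subspaces of codimension at least two (Theorem 4). Prescribing only the codimension gives an undecidable problem when the integer catalogue and $d$ are the input (Theorem 5).

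§II fixes notation, §III states the problem, §IV contains the results, and §V concludes.

## II. Notation and Preliminaries

### A. Notations

Write $\underline k=\{1,\dots,k\}$. The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, $[x]_i$ is the $i$-th entry of $x$, and $|x|$ is its Euclidean norm. The orthogonal projection onto $\mathbb V$ is $P_{\mathbb V}$. A subspace is *rational* if it is spanned by vectors of $\mathbb Q^d$. A *lattice in* a rational subspace $\mathbb D$ is a finitely generated additive subgroup of $\mathbb Q^d$ that spans $\mathbb D$.

### B. Matrix-Weighted Networks

A *catalogue* is a set $\mathcal A=\{A_1,\dots,A_k\}$ of nonzero symmetric positive semi-definite real $d\times d$ matrices. Put
$$N_c=\mathbf{null}(A_c),\qquad N_K=\bigcap_{c\in K}N_c\quad(K\subseteq\underline k),\qquad N_\emptyset=\mathbb R^d .$$
An *$\mathcal A$-network* $\mathcal G$ is a finite, simple, connected, undirected graph on at least two nodes, in which each edge $(i,j)$ carries one weight $A_{ij}\in\mathcal A$. A weight may be used any number of times, or not at all. The states $x_i\in\mathbb R^d$ obey
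$$\dot x_i=\sum_{j\in\mathcal N_i}A_{ij}(x_j-x_i),\qquad\text{that is,}\qquad \dot x=-Lx,$$
where $\mathcal N_i$ is the set of neighbors of $i$. The network achieves *subspace consensus on $\mathbb V$* if $P_{\mathbb V}(x_i(t)-x_j(t))\to0$ for all $i,j$ and all initial states [5].

Let $\mathbb D(\mathcal G)$ be the span of all differences $x_i-x_j$ over all equilibria $x\in\mathbf{null}(L)$.

**Lemma 1** ([3], [5])**.** *A state is an equilibrium if and only if $x_i-x_j\in\mathbf{null}(A_{ij})$ on every edge. Subspace consensus on $\mathbb V$ is achieved if and only if $\mathbb V\subseteq\mathbb D(\mathcal G)^\perp$.*

Every difference is a sum of differences along edges. Hence
$$\mathbb D(\mathcal G)=\sum_{c\in\underline k}\big(\mathbb D(\mathcal G)\cap N_c\big).\tag{1}$$
Also $N_{\underline k}\subseteq\mathbb D(\mathcal G)$, because moving one agent by a vector of $N_{\underline k}$ preserves equilibrium.

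## III. Motivation and Problem Formulation

**Definition 1.** A subspace $\mathbb V$ is *assignable* by $\mathcal A$ if $\mathbb V=\mathbb D(\mathcal G)^\perp$ for some $\mathcal A$-network $\mathcal G$. Throughout, $\mathbb D$ denotes $\mathbb V^\perp$.

**Example 1.** Let $d=3$, $A_c=e_ce_c^\top$ for $c\in\underline3$, and $A_4=3I_3-\mathbf 1\mathbf 1^\top$. Put $A_4$ on the edges $(1,2),(2,3),(3,4),(5,6)$. For $c\in\underline 3$, put $A_c$ on $(5,c)$ and on $(6,c+1)$.

An equilibrium with $x_1=0$ has $x_i=\alpha_i\mathbf 1$ for $i\le4$, and then $x_5=(\alpha_1,\alpha_2,\alpha_3)^\top$ and $x_6=(\alpha_2,\alpha_3,\alpha_4)^\top$. The edge $(5,6)$ says that $\alpha_1,\dots,\alpha_4$ is an arithmetic progression. Thus the network assigns $\mathbf{span}\{e_1-2e_2+e_3\}$. The coefficient $-2$ comes from the topology.

Two elementary constructions will be useful.

**Lemma 2.** *1) For each nonempty $K\subseteq\underline k$ there is a network $\mathcal C_K$ on $2|K|$ nodes with $\mathbb D(\mathcal C_K)=N_K$.*

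*2) Identifying one node of $\mathcal G_1$ with one node of $\mathcal G_2$ gives a network $\mathcal G$ with $\mathbb D(\mathcal G)=\mathbb D(\mathcal G_1)+\mathbb D(\mathcal G_2)$.*

*Proof.* By Walecki's construction [9], the complete graph on $2|K|$ nodes is an edge-disjoint union of $|K|$ Hamiltonian paths. Give each path its own weight $A_c$, $c\in K$. The equilibria are exactly the states whose differences all lie in $N_K$. In 2), the equilibria are the pairs of equilibria that coincide at the common node. ∎

Consequently, $\mathbb R^d$ is assignable if and only if $N_{\underline k}=\{0\}$, and $\{0\}$ is assignable if and only if $\sum_cN_c=\mathbb R^d$. The remaining subspaces require one more notion.

**Definition 2.** A set $J\subseteq\underline k$ is *critical* for $\mathbb V$ if $\mathbb V\not\subseteq\sum_{c\notin J}\mathbf{row}(A_c)$, or equivalently if $N_{\underline k\setminus J}\not\subseteq\mathbb D$.

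Thus $J$ is critical when the other weights together fail to measure all of $\mathbb V$. If $\mathbb V\ne\{0\}$, then $\underline k$ is critical.

## IV. Main Results

For an additive subgroup $\Lambda\subseteq\mathbb R^d$, write $\Lambda_c=\Lambda\cap N_c$.

**Theorem 1.** *Let $\mathcal A$ be any catalogue and $\{0\}\neq\mathbb V\neq\mathbb R^d$. Then $\mathbb V$ is assignable if and only if there is a finitely generated additive subgroup $\Lambda\subseteq\mathbb D$, spanning $\mathbb D$, such that:*

*(a) every additive map $M:\Lambda\to\mathbb R^d$ with $M(\Lambda_c)\subseteq N_c$ for all $c$ takes its values in $\mathbb D$;*

*(b) $\sum_{c\in J}\Lambda_c=\Lambda$ for every critical set $J$.*

*Proof.* (Necessity.) Let $\mathbb D=\mathbb D(\mathcal G)$. Fix a basis of $\mathbf{null}(L)$, and let $\Lambda$ be generated by the differences $x_i-x_j$ as $x$ runs through this basis. Then $\Lambda$ spans $\mathbb D$.

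If $M$ is as in (a) and $x$ is a basis vector, then $(M(x_i-x_1))_i$ is an equilibrium by Lemma 1. Hence $M(x_i-x_j)\in\mathbb D$, which gives (a).

Let $J$ be critical and take $z\in N_{\underline k\setminus J}\setminus\mathbb D$. The edges with weights indexed by $J$ connect all nodes. Otherwise, the state equal to $z$ on one of their components and to $0$ elsewhere would be an equilibrium, forcing $z\in\mathbb D$. Summing along paths of these edges shows that each generator of $\Lambda$ lies in $\sum_{c\in J}\Lambda_c$, which gives (b).

(Sufficiency.) We place agents at finitely many points of $\Lambda$. Condition (b) will force the $\mathbb V$-component of any equilibrium to have vanishing differences of order $d$. Condition (a) will then lower the order to one.

Choose a group isomorphism $\pi:\mathbb Z^r\to\Lambda$, where $r\ge1$. For each $c$, choose a finite set $B_c=-B_c$ of nonzero generators of $\pi^{-1}(\Lambda_c)$. Put $B_J=\bigcup_{c\in J}B_c$ and $B=B_{\underline k}$. By (b), $B_J$ generates $\mathbb Z^r$ whenever $J$ is critical. In particular $\emptyset$ is not critical, so $N_{\underline k}\subseteq\mathbb D$.

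*Step 1. For all large $\rho$ and every critical $J$, any two points of $X=\{y\in\mathbb Z^r:|y|\le\rho\}$ are joined inside $X$ by steps from $B_J$.*

Since $B_J$ is symmetric and spans $\mathbb R^r$, there is $\varepsilon>0$ with $\max_{b\in B_J}b^\top y\ge\varepsilon|y|$ for all $y$. So there is $\rho_0$ such that, whenever $|y|>\rho_0$, some step from $B_J$ decreases the integer $|y|^2$. Every point of $X$ can therefore reach the ball of radius $\rho_0$ inside $X$. Join each of the finitely many integer points of that ball to $0$ by a fixed $B_J$-path. It suffices that $X$ contain these paths for all critical $J$.

Fix such a $\rho$ with $\rho\ge1+\sqrt r+\sum_{b\in B}|b|$. Let $X_0=\{0\}$ and $X_m=X_{m-1}+X$. Call $f:X_m\to\mathbb R^d$ *compatible* if
$$f(y)-f(y')\in N_c\quad\text{whenever } y,y'\in X_m\text{ and } y-y'\in B_c .$$
For $m\ge1$ and $a,a'\in X$, define
$$(\Delta_{a,a'}f)(y)=f(y+a)-f(y+a'),\qquad y\in X_{m-1}.$$
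If $f$ is compatible, then so is $\Delta_{a,a'}f$. If also $a-a'\in B_c$, then $\Delta_{a,a'}f$ has values in $N_c$. A *difference of order $q$* is the result of applying $q$ such operators.

*Step 2. Let $f$ be compatible on $X_m$, with values in a subspace $U$, and let $\dim U\le q\le m$. Then all differences of $f$ of order $q$ have values in $\mathbb D$.*

We use induction on $q$. The claim is clear if $U\subseteq\mathbb D$, which covers $q=0$. Otherwise $J=\{c:U\not\subseteq N_c\}$ is critical, because $U\subseteq N_{\underline k\setminus J}$.

Given $a,a'\in X$, Step 1 provides a path $a=a_0,\dots,a_t=a'$ in $X$ with $a_s-a_{s+1}\in B_{c_s}$ and $c_s\in J$. Then
$$\Delta_{a,a'}f=\sum_{s=0}^{t-1}\Delta_{a_s,a_{s+1}}f .$$
The $s$-th summand is compatible on $X_{m-1}$ and has values in $U\cap N_{c_s}$, whose dimension is at most $q-1$. Apply the induction hypothesis to each summand.

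*Step 3. If $f$ is compatible on $X_2$ and its differences of order two have values in $\mathbb D$, then $g=P_{\mathbb V}f$ is constant.*

The hypothesis gives
$$g(y+a)-g(y)=g(a)-g(0),\qquad y,a\in X.\tag{2}$$
Extend $f$ by zero to $\mathbb Z^r$. Let $\psi$ be a smooth probability density supported in the unit ball of $\mathbb R^r$, and write $B=\{b_1,\dots,b_s\}$. With $\lfloor\cdot\rfloor$ taken entrywise, define
$$\varphi(\eta)=\int f(\lfloor\eta+\xi\rfloor)\psi(\xi)\,d\xi,\qquad M=\int_{[0,1]^s}\varphi'\Big(\sum_{i}\tau_ib_i\Big)\,d\tau .$$
Here $\varphi$ is smooth and $\varphi'$ is its $d\times r$ Jacobian. Put $\eta_j=\sum_{i\ne j}\tau_ib_i$. Integrating first in $\tau_j$ gives
$$Mb_j=\int_{[0,1]^{s-1}}\int\big[f(\lfloor\eta_j+\xi\rfloor+b_j)-f(\lfloor\eta_j+\xi\rfloor)\big]\psi(\xi)\,d\xi\prod_{i\neq j}d\tau_i .$$
By the choice of $\rho$, we have $\lfloor\eta_j+\xi\rfloor\in X$ on the support of $\psi$. So for every $b\in B$, the vector $Mb$ is a convex combination of vectors $f(y+b)-f(y)$ with $y\in X$.

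Compatibility now gives $Mb\in N_c$ for $b\in B_c$. Condition (a), applied to $M\circ\pi^{-1}$, yields $P_{\mathbb V}Mb=0$ for all $b\in B$. By (2), $P_{\mathbb V}Mb=g(b)-g(0)$, and so $g(y+b)=g(y)$ for $y\in X$ and $b\in B$. By Step 1, $g$ is constant on $X$. By (2), it is constant on $X_2$.

*Step 4. If $f$ is compatible on $X_d$, then $P_{\mathbb V}f$ is constant.*

By Step 2, all differences of order $d$ have values in $\mathbb D$. Suppose that this holds for order $q$, where $2\le q\le d$, and let $h$ be a difference of order $q-2$.

For every $y_0\in X_{d-q}$, Step 3 applies to $h(y_0+\cdot)$, so $P_{\mathbb V}h$ is constant on $y_0+X_2$. Every $y\in X_{d-q+1}$ lies in some $y_0+X$. Therefore $(\Delta_{a,a'}h)(y)\in\mathbb D$, and the assertion holds for order $q-1$.

At order one we obtain $P_{\mathbb V}f(y+a)=P_{\mathbb V}f(y)$ for $y\in X_{d-1}$ and $a\in X$. Replacing the $d$ summands of a point of $X_d$ by $0$, one at a time, proves the claim.

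*Step 5. Construction of the network.*

For each $y\in X_d$, take a copy of $\mathcal C_{\underline k}$ with nodes $(y,1),\dots,(y,2k)$. Join $(y,c)$ to $(y',c)$ with weight $A_c$ whenever $y-y'\in B_c$. The resulting graph $\mathcal G$ is simple. It is connected, since Step 1 lets us move each summand of $y$ to $0$.

In an equilibrium $x$, the differences within a copy lie in $N_{\underline k}$. Hence $f(y)=x_{(y,1)}$ is compatible. Step 4 and $N_{\underline k}\subseteq\mathbb D$ give $\mathbb D(\mathcal G)\subseteq\mathbb D$.

Conversely, $x_{(y,j)}=\pi(y)$ is an equilibrium. Its differences include $\pi(B)$, which spans $\mathbb D$. Thus $\mathbb D(\mathcal G)=\mathbb D$. ∎

**Remark 1.** Several ingredients are classical. Describing what can be built from given relations through the maps that preserve them goes back to work such as [10]. Step 2 is modeled on the elimination by finite differences used for functional equations [11]. The formula for $Mb_j$ is the differentiation rule for box splines [12].

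Condition (a) implies the following condition, which does not involve $\Lambda$.

*(a′) Every linear map $M:\mathbb D\to\mathbb R^d$ with $M(\mathbb D\cap N_c)\subseteq N_c$ for all $c$ takes its values in $\mathbb D$.*

Since (a′) is trivial for $\mathbb D=\{0\}$ and $\mathbb D=\mathbb R^d$, it holds for every $\mathbb D(\mathcal G)$. For rational data we can also eliminate the search for $\Lambda$. Define
$$\Lambda^{(0)}=\mathbb D\cap\mathbb Z^d,\qquad\Lambda^{(l+1)}=\bigcap_{J\text{ critical}}\ \sum_{c\in J}\big(\Lambda^{(l)}\cap N_c\big).\tag{3}$$
Like the iteration defining the limiting constraint network [5], this is a decreasing sequence of intersections of sums. Its terms are groups, however, so it need not become stationary.

**Theorem 2.** *Let the weights have rational entries and $\{0\}\ne\mathbb V\ne\mathbb R^d$. The following statements are equivalent.*

1. *$\mathbb V$ is assignable.*
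2. *$\mathbb V$ is rational, (a′) holds, and some lattice in $\mathbb D$ satisfies (b).*
3. *$\mathbb V$ is rational, (a′) holds, and (3) becomes stationary.*

*Given $\mathcal A$ and a rational basis of $\mathbb V$, these statements are decidable.*

*Proof.* $1\Rightarrow2$: In the necessity proof of Theorem 1, choose a rational basis of $\mathbf{null}(L)$.

$2\Rightarrow1$: A basis of the lattice $\Lambda$ is a real basis of $\mathbb D$, so additive maps on $\Lambda$ extend linearly to $\mathbb D$. Since $\mathbb D\cap N_c$ is rational, it is spanned by $\Lambda_c$. Thus (a′) implies (a), and Theorem 1 applies.

$2\Rightarrow3$: Scale $\Lambda$ so that $\Lambda\subseteq\Lambda^{(0)}$. The update in (3) preserves inclusions and fixes $\Lambda$. Hence all $\Lambda^{(l)}$ contain $\Lambda$, which has finite index in $\Lambda^{(0)}$.

$3\Rightarrow2$: For critical $J$ we have $\sum_{c\in J}(\mathbb D\cap N_c)=\mathbb D$. Otherwise, take a nonzero linear form $\ell$ on $\mathbb D$ that vanishes on this sum, and take $z\in N_{\underline k\setminus J}\setminus\mathbb D$. The map $x\mapsto\ell(x)z$ would violate (a′). It follows that $\Lambda^{(l+1)}$ has finite index in $\Lambda^{(l)}$. The stationary value is therefore a lattice in $\mathbb D$, and it satisfies (b).

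(Decidability.) Linear algebra over $\mathbb Q$ lists the critical sets and tests (a′). Assume that (a′) holds. For a prime $p$, let $\mathbb Z_p\subset\mathbb Q_p$ be the $p$-adic integers and numbers. We use three standard facts [13, Ch. 9]:

- The completion $\Lambda\otimes\mathbb Z_p$ commutes with sums and with intersection by rational subspaces.
- A lattice is determined by its completions.
- The completions of a lattice in $\mathbb D$ can be replaced, at finitely many primes, by arbitrary full $\mathbb Z_p$-lattices in $\mathbb D_p=(\mathbb D\cap\mathbb Q^d)\otimes\mathbb Q_p$.

If $p$ does not divide the index $[\Lambda^{(0)}:\Lambda^{(1)}]$, then $\Lambda^{(0)}\otimes\mathbb Z_p$ satisfies the $p$-adic version of (b). So statement 2 holds if and only if, for each of the finitely many remaining primes, some full $\mathbb Z_p$-lattice in $\mathbb D_p$ satisfies it.

Explicitly, we need a basis $u_1,\dots,u_r$ of $\mathbb D_p$ such that, for every $j$ and every critical $J$,
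$$u_j=\sum_{c\in J}v_c\quad\text{for some }v_c\in\sum_i\mathbb Z_pu_i\text{ with }A_cv_c=0 .$$
This is a first-order sentence about the valued field $\mathbb Q_p$ with rational coefficients. Given $p$, the truth of such sentences is decidable [14], [15]. ∎

We next determine when a finite catalogue can assign infinitely many subspaces.

**Theorem 3.** *1) A catalogue of at most three real weights assigns at most 22 subspaces. The bound is attained for $d=9$.*

*2) If $d\le2$, a catalogue of $k$ weights assigns at most $k+2$ subspaces.*

*3) For $d\ge3$, the weights $A_c=e_ce_c^\top$ $(c\in\underline d)$ and $A_{d+1}=dI_d-\mathbf 1\mathbf 1^\top$ assign every rational subspace orthogonal to $\mathbf 1$. In particular, the four weights of Example 1 assign infinitely many lines.*

*Proof.* 1) Enlarging the catalogue, we may assume $k=3$. Let $T$ be the span of all $z_1,z_2,z_3$ with $z_c\in N_c$ and $z_1+z_2+z_3=0$. This is $\mathbb D(\mathcal G)$ for a triangle carrying the three weights. We claim that the possible subspaces $\mathbb D=\mathbb D(\mathcal G)$ are exactly the sums of one or more of $T$ and the seven $N_K$, $K\neq\emptyset$. Such sums occur by Lemma 2.

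For the converse, $\mathbb D=\{0\}$ implies $\mathbb D=N_{\underline 3}$. Otherwise we use the classification of triples of subspaces, which is the case $D_4$ of Gabriel's theorem [16]. It gives $\mathbb D=\bigoplus_sW_s$ with $\mathbb D\cap N_c=\bigoplus_s(W_s\cap N_c)$ for each $c$. Each $W_s$ is a line, or a plane meeting $N_1,N_2,N_3$ in three distinct lines. We apply (a′) to maps that vanish on all summands but one.

- If $W_s$ is a line, then $K=\{c:W_s\subseteq N_c\}$ is nonempty by (1). A generator of $W_s$ may be mapped to any vector of $N_K$. Hence $W_s\subseteq N_K\subseteq\mathbb D$.
- If $W_s$ is a plane, choose nonzero $u_c\in W_s\cap N_c$ with sum zero. They may be mapped to any $z_c\in N_c$ with sum zero. Hence $W_s\subseteq T\subseteq\mathbb D$.

This proves the claim. In a sum of subspaces $N_K$, only the minimal sets $K$ matter, and there are 18 nonempty antichains of nonempty subsets of $\underline3$. Moreover, $N_K\subseteq T$ for $|K|\ge2$, and $T\subseteq N_c+N_{c'}$ for $c\ne c'$. So the only further sums are $T$ and the three $T+N_c$. This gives at most 22.

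For equality, write $\mathbb R^9$ as the direct sum of a plane and seven lines $W_K$, $K\neq\emptyset$. Let $N_c$ be the sum of the $W_K$ with $c\in K$ and the $c$-th of three distinct lines in the plane. The 18 sums contain pairwise different sets of lines $W_K$. The subspace $T$ contains the same $W_K$ as $N_{\{1,2\}}+N_{\{1,3\}}+N_{\{2,3\}}$, and $T+N_c$ contains the same $W_K$ as $N_c+N_{\underline3\setminus\{c\}}$. In each of these four pairs, only the first subspace contains the plane. So all 22 are distinct.

2) By (1), a one-dimensional $\mathbb D(\mathcal G)$ lies in some $N_c\neq\mathbb R^d$, and hence equals it.

3) The zero subspace is assignable because $\sum_cN_c=\mathbb R^d$. Otherwise let $\Lambda=\mathbb D\cap\mathbb Z^d$, which contains $\mathbf 1$.

Let $M$ be as in (a′). The form $[Mx]_c$ vanishes wherever $[x]_c$ does, so $[Mx]_c=\mu_c[x]_c$ on $\mathbb D$. Since $M\mathbf 1\in N_{d+1}=\mathbf{span}\{\mathbf 1\}$, the $\mu_c$ are equal. Thus (a′) holds.

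A critical set contains $d+1$, because $N_{d+1}\subseteq\mathbb D$. It also contains some $c\le d$, because $N_{\underline d}=\{0\}$. The decomposition $x=[x]_c\mathbf 1+(x-[x]_c\mathbf 1)$ gives $\Lambda=\Lambda_{d+1}+\Lambda_c$. Thus (b) holds, and Theorem 2 applies. ∎

The arithmetic condition (b) cannot be dropped, even for four weights.

**Example 2.** Let $d=4$ and
$$A_1=e_1e_1^\top+e_4e_4^\top,\quad A_2=e_2e_2^\top+e_4e_4^\top,\quad A_3=e_3e_3^\top,\quad A_4=\mathbf{diag}\{3I_3-\mathbf 1\mathbf 1^\top,0\}.$$
Then $\mathbb V_\lambda=\mathbf{span}\{\lambda e_1+(1-\lambda)e_2-e_3,\ e_4\}$ *is assignable if and only if $\lambda$ is an integer.*

To see this, use coordinates $(s,t)$ on $\mathbb D=\{(s,t,\lambda s+(1-\lambda)t,0)^\top\}$. Since $\mathbb D=(\mathbb D\cap N_1)+(\mathbb D\cap N_2)$, a map as in (a′) has zero fourth entry. The argument for Theorem 3, part 3, then proves (a′) for every $\lambda$.

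The sets $\{1,2\}$ and $\{3,4\}$ are critical, as witnessed by $e_4$ and $e_3$. A lattice satisfying (b) is therefore invariant under the projections
$$(s,t)\mapsto(s,0),\qquad(s,t)\mapsto(\lambda s+(1-\lambda)t)(1,1).$$
The first followed by the second multiplies the infinite cyclic group $\Lambda_4$ by $\lambda$. Hence $\lambda\in\mathbb Z$.

Conversely, let $\lambda\in\mathbb Z$. A critical set that does not contain $\{1,2\}$ must contain $4$ and some $c\le3$, since $N_{\{1,4\}}$, $N_{\{2,4\}}$ and $N_{\{1,2,3\}}$ lie in $\mathbb D$. For $\Lambda=\mathbb D\cap\mathbb Z^4$ we have $\Lambda=\Lambda_1+\Lambda_2=\Lambda_c+\Lambda_4$, so (b) holds.

For comparison, at $\lambda=1/2$ the iteration (3) gives $\Lambda^{(2)}=2\Lambda^{(0)}$ and never stops.

By Theorem 2, rational weights assign only rational subspaces. Apart from hyperplanes, a single catalogue assigns all of them.

**Theorem 4.** *Let $d\ge3$ and $e_0=0$. The $d(d+1)/2$ weights*
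$$(e_i-e_j)(e_i-e_j)^\top,\qquad0\le i<j\le d,$$
*assign $\mathbb R^d$ and every rational subspace of dimension at most $d-2$. On the other hand, any catalogue of $k$ real weights assigns at most $2^k-1$ subspaces of dimension $d-1$.*

*Proof.* The subspaces $\{0\}$ and $\mathbb R^d$ are covered by Lemma 2. Let $\mathbb V\neq\{0\}$ be rational with $\dim\mathbb D\ge2$. Let $\ell_i$ be the restriction of $e_i^\top$ to $\mathbb D$, so that $\ell_0=0$. After renumbering, $\ell_1$ and $\ell_2$ are independent.

Let $M$ be as in (a′) and put $m_i=e_i^\top M$. Each $m_i-m_j$ is a multiple of $\ell_i-\ell_j$. Taking $j=0$ gives $m_i=\mu_i\ell_i$. It follows that $\mu_i=\mu_j$ whenever $\ell_i$ and $\ell_j$ are independent. Every nonzero $\ell_i$ is independent of $\ell_1$ or of $\ell_2$. Hence $Mx=\mu_1x$, and (a′) holds.

Let $\Lambda=\mathbb D\cap\mathbb Z^d$, let $J$ be critical, and take a nonzero $z\in N_{\underline k\setminus J}$. Then $J$ contains all pairs $\{i,j\}$ with $e_i^\top z\ne e_j^\top z$. These pairs form a complete multipartite graph on $\{0,\dots,d\}$ with at least two parts, and such a graph is connected.

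Suppose that $\sum_{c\in J}\Lambda_c\ne\Lambda$. Then there are a prime $p$ and a nonzero homomorphism $\chi:\Lambda\to\mathbb Z/p\mathbb Z$ vanishing on this sum. Since $\Lambda$ has rank at least two, some $u\in\Lambda\setminus p\Lambda$ has $\chi(u)=0$.

As $\Lambda\cap p\mathbb Z^d=p\Lambda$, some entry of $u$ is not divisible by $p$. By connectivity, there is a pair $c=\{i,j\}\in J$ such that $\ell=\ell_i-\ell_j$ satisfies $p\nmid\ell(u)$. For every $v\in\Lambda$ we have $\ell(u)v-\ell(v)u\in\Lambda_c$, and so $\ell(u)\chi(v)=0$. Thus $\chi=0$, a contradiction. Hence (b) holds, and Theorem 2 applies.

Finally, for an arbitrary catalogue, let $\mathbb D(\mathcal G)$ be a line. The set $K=\{c:\mathbb D(\mathcal G)\subseteq N_c\}$ is nonempty by (1), and (a′) gives $\mathbb D(\mathcal G)=N_K$. ∎

A designer might prescribe only the number of directions left free. Because (b) can enforce integrality, this weaker specification is undecidable.

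**Theorem 5.** *No algorithm decides, given $d$ and a catalogue of integer $d\times d$ matrices, whether some subspace of dimension $d-2$ is assignable.*

*Proof.* Solvability of polynomial equations in integers is undecidable [17]. By introducing new unknowns and a constant $y_0=1$, we may write any such equation as a finite system of equations
$$E:\quad y_iy_j=\ell(y),\qquad y=(y_0,\dots,y_m),$$
where $\ell$ is an integer linear form. We include the trivial equations $y_iy_0=y_i$ for $0\le i\le m$.

The weights are indexed by three symbols $\alpha,\beta,\gamma$ and by the equations $E$. In the space $W=\mathbb R^{m+1}\times\mathbb R^{m+1}$ of pairs $(u,v)$, put
$$W_\alpha=\{v=0\},\quad W_\beta=\{u=0\},\quad W_\gamma=\{u=v\},\quad W_E=\{v_0=u_i,\ v_j=\ell(u)\}.$$
Let $\mathcal J$ consist of $\{\alpha,\beta\}$, $\{\alpha,\gamma\}$, $\{\beta,\gamma\}$ and all $\{\beta,E\}$. For each $J\in\mathcal J$ take a copy $Z_J$ of $\mathbb R^3$, and set
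$$\mathbb R^d=W\oplus\bigoplus_{J\in\mathcal J}Z_J,\qquad N_c=W_c\oplus\bigoplus_{J\in\mathcal J:\ c\notin J}Z_J .$$
Let $A_c=C_c^\top C_c$, where $C_c$ is an integer matrix with null space $N_c$.

Suppose that a subspace with $\dim\mathbb D=2$ is assignable, and let $\Lambda$ be a lattice from Theorem 2. Each $J\in\mathcal J$ is critical, because $Z_J\subseteq N_{\underline k\setminus J}$ has dimension three. By (b), $\Lambda$ has zero component in each $Z_J$, so $\Lambda\subseteq W$.

Condition (b) for $\{\alpha,\beta\}$ gives $\Lambda=\Gamma\times\Gamma'$. For $\{\beta,\gamma\}$ and $\{\alpha,\gamma\}$ it gives $\Gamma\subseteq\Gamma'$ and $\Gamma'\subseteq\Gamma$. Since $\Lambda$ has rank two, $\Lambda=\mathbb Zy\times\mathbb Zy$ for some $y\ne0$.

Condition (b) for $\{\beta,E\}$, applied to $(y,0)$, gives an integer $t$ with $(y,ty)\in W_E$. That is,
$$ty_0=y_i,\qquad ty_j=\ell(y).$$
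The trivial equations show that every $y_i$ is an integer multiple of $y_0$. Hence $y_0\neq0$, and $y/y_0$ is an integer solution of the system.

Conversely, let $y$ be an integer solution with $y_0=1$. Let $\Lambda=\mathbb Zy\times\mathbb Zy$, and let $\mathbb D$ be its span. The groups $\Lambda_\alpha,\Lambda_\beta,\Lambda_\gamma,\Lambda_E$ contain $(y,0)$, $(0,y)$, $(y,y)$, $(y,y_iy)$, respectively. So $\sum_{c\in J}\Lambda_c=\Lambda$ for each $J\in\mathcal J$.

An index set $J'$ containing no member of $\mathcal J$ omits two of $\alpha,\beta,\gamma$ and an element of every $J\in\mathcal J$. Then $N_{\underline k\setminus J'}=\{0\}$, so $J'$ is not critical. This proves (b).

A map $M$ as in (a′) has zero component in each $Z_J$, because $\mathbb D=\sum_{c\in J}(\mathbb D\cap N_c)$. The indices $\alpha,\beta,\gamma$ force $M(y,0)=(y',0)$ and $M(0,y)=(0,y')$ for some $y'$. The trivial equations give $y'_i=y_iy'_0$. Thus $M$ is multiplication by $y_0'$, and (a′) holds. By Theorem 2, $\mathbb D^\perp$ is assignable. ∎

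**Remark 2.** Encoding polynomial equations by incidences of subspaces is an old idea, going back to von Staudt; see [18] for a modern instance. Here Theorem 1 turns the incidences into networks and supplies the restriction to integers.

## V. Concluding Remarks

With a fixed finite catalogue of weights and an unrestricted connected undirected topology, there are exactly two obstructions to assigning a nonzero proper consensus subspace. Additive maps that respect the null spaces create unwanted equilibria, and so do cuts that miss a critical set of weights. Conditions (a) and (b) exclude them, and a finite network then exists. The networks constructed here are large. We have not determined the least number of agents needed, nor the complexity of the decision problem in Theorem 2.
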